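# Local minimizers of the bounding box volume on the orthogonal group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of the bounding box of $n$ points in $\mathbb R^d$, as a function of its orientation, is a test objective for nonsmooth Riemannian optimization. We ask how many strict local minimizers it can have. For fixed $d$ and $n\to\infty$, the worst case is $n^{\Theta(d^2)}$. It is $\Theta(n^3)$ for $d=3$, and for $d\ge5$ the exponent lies between $\lfloor d(d+3)/4\rfloor$ and $d\lceil d/2\rceil$. The lower exponent is the largest that the upper bound theorem permits for the corresponding model on a linear space. For large $d$ we exceed it by $d^{2-o(1)}$, using the nonlinearity of the orthogonal group and Ruzsa–Szemerédi graphs. A related construction shows that exact global minimization is NP-hard when $d$ is part of the input. Under the Exponential Time Hypothesis, the exponent of its running time must grow like $d^2$, which is optimal.

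*Key words and phrases.* Orthogonal group, oriented bounding box, local minimizers, nonsmooth optimization.

*AMS Subject Classifications:* 49J52, 52B55, 68Q17, 90C26.

## 1. Introduction

Let $E\subset\mathbb R^d$ be finite and nonempty, and put $h_E(u)=\max_{p\in E}\langle u,p\rangle$. If $O$ belongs to the orthogonal group $\mathcal O_d$ and has rows $u_1,\dots,u_d$, then the smallest box with these axes that contains $E$ has volume

$$f_E(O)=\prod_{i=1}^d\big(h_E(u_i)+h_E(-u_i)\big).$$

Hosseini, Huang and Yousefpour [9] use this function, with $3\le d\le10$, to test their line search methods for locally Lipschitz functions on manifolds. Their theory guarantees Clarke stationarity, a condition that every local minimizer satisfies. It is therefore natural to ask how many local minimizers the test problem can have.

Let $m_d(n)$ be the largest number of strict local minimizers of $f_E$ over all sets $E$ of at most $n$ points. A box has $2d$ faces and each touches a point of $E$, so one might expect $m_d(n)=n^{O(d)}$. We show that the exponent is instead comparable to the dimension

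$$D=d(d-1)/2$$

of the group.

**Contribution.** First, we prove that for each fixed $d\ge2$ and all large $n$,

$$c_d\,n^{\kappa_d}\le m_d(n)\le C_d\,n^{d\lceil d/2\rceil},\qquad \kappa_d=\min\{D,\lfloor d(d+3)/4\rfloor\}. \tag{1.1}$$

The lower bound has the correct order for $d\le3$. For $d=10$ it is of order $n^{32}$.

Second, we show that the nonlinearity of $\mathcal O_d$ changes the count. The lower bound in (1.1) comes from a model on the tangent space, and for $d\ge5$ it is optimal for that model. On the group itself the exponent is at least $d^2/4+d^2e^{-O(\sqrt{\log d})}$ for large $d$.

Third, we show that no exact algorithm avoids the quadratic exponent unless the Exponential Time Hypothesis (ETH) fails. The problem is also NP-hard in variable dimension.

These are worst-case results, obtained from tightly clustered point sets. We do not determine the exact order of $m_d(n)$ for $d\ge4$.

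Section 2 contains the upper bound and a local description of $f_E$. The two lower bounds are proved in Sections 3.1 and 3.2, and Section 4 treats global minimization.

**Previous Work.** Freeman and Shapira [7] showed that an optimal rectangle in the plane is flush with an edge of the convex hull. O'Rourke [13] gave an $O(n^3)$ algorithm for $d=3$. Approximation algorithms and population-based heuristics for $d=3$ appear in [2, 4, 6]. Our upper bounds follow from standard tools [3, 12, 15]. The lower bounds are the new part, and we know of no earlier one for this problem with an exponent superlinear in $d$.

Computing the width of a polytope is NP-hard in variable dimension [8]. For clustering and norm maximization, ETH lower bounds of the form $n^{\Omega(d)}$ are proved in [5, 11] by placing polygons in orthogonal planes. We adapt that device to planes in the tangent space of $\mathcal O_d$. The use of $k$-SUM as a source of ETH lower bounds goes back to Pătraşcu and Williams [14].

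## 2. The volume function

Throughout, $d\ge2$. In Sections 2 and 3, implied constants may depend on $d$. We use McMullen's upper bound theorem [12] in the following form: for fixed $q$, a polytope in $\mathbb R^q$ with $n$ vertices, or a polyhedron in $\mathbb R^q$ defined by $n$ inequalities, has $O(n^{\lfloor q/2\rfloor})$ faces.

**2.1. An upper bound.**

**Theorem 2.1.** *We have $m_d(n)=O(n^{d\lceil d/2\rceil})$. If $d\le3$, then $m_d(n)=O(n^D)$.*

*Proof.* Put $P=\operatorname{conv}E$ and $K=P-P$. The $i$-th factor of $f_E$ is the support function of $K$ at $u_i$. Let $O^*$ be a strict local minimizer, let $F_i$ be the face of $K$ exposed by its $i$-th row, and choose $c_i\in F_i$. On the variety

$$X=\{O\in\mathcal O_d:\ u_i\perp F_i-F_i\text{ for all }i\}$$

we have $f_E(O)=\prod_i\langle u_i,c_i\rangle$ near $O^*$. Thus $O^*$ is a strict local minimizer of this polynomial on $X$.

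The set of all such minimizers is countable and semialgebraic, hence finite. As the points $c_i$ and the subspaces $\operatorname{span}(F_i-F_i)$ vary, these sets form a semialgebraic family. Their cardinalities are therefore bounded in terms of $d$ alone. It remains to count the tuples $(F_1,\dots,F_d)$.

The polytope $K/2$ is a hyperplane section of $\operatorname{conv}\big((P\times\{0\})\cup(-P\times\{1\})\big)\subset\mathbb R^{d+1}$. Hence $K$ has $O(n^{\lceil d/2\rceil})$ faces, which proves the first claim.

If $d\le3$, then $P$ has $O(n)$ edges. The tuple is determined by the signs of $\langle u_i,e\rangle$, where $e$ runs over the edge vectors. By [3], $O(n)$ polynomials of bounded degree realize $O(n^D)$ sign vectors on a fixed variety of dimension $D$. □

**2.2. A local model.** For $O\in\mathcal O_d$ with positive diagonal, set $x_{ij}=O_{ij}/O_{ii}$ for $j\ne i$, and $x_i=\sum_{j\neq i}x_{ij}e_j$. Then $u_i=(e_i+x_i)/\sqrt{1+\|x_i\|^2}$. This identifies an open subset of $\mathcal O_d$ with the set of solutions of

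$$x_{ij}+x_{ji}+\sum_{l\ne i,j}x_{il}x_{jl}=0,\qquad 1\le i<j\le d. \tag{2.1}$$

The next lemma lets us prescribe two convex functions of each row.

**Lemma 2.2.** *Let $\omega_1,\dots,\omega_d>0$. For each $i$, let $\varphi_i^+$ and $\varphi_i^-$ be maxima of finitely many affine functions $\langle v,x_i\rangle+b$, called pieces, with*

$$v\perp e_i,\qquad |b|\le\tfrac18,\qquad |v_j|\le\frac{\omega_j}{8\omega_i}\quad(j\ne i).$$

*Let $E$ consist of the points $\pm\omega_i\big((\tfrac12+b)e_i+v\big)$, one for each piece of $\varphi_i^\pm$, with the corresponding sign. Then*

$$h_E(\pm u_i)\ge\omega_i\,\frac{\frac12+\varphi_i^\pm(x_i)}{\sqrt{1+\|x_i\|^2}}. \tag{2.2}$$

*If $\max|x_{ij}|\le\min\omega/(8d\max\omega)$, then equality holds, and $f_E=\omega_1\cdots\omega_d\,e^H$, where*

$$H=\sum_{i=1}^d\Big[\log\big(1+\varphi_i^+(x_i)+\varphi_i^-(x_i)\big)-\tfrac12\log\big(1+\|x_i\|^2\big)\Big]. \tag{2.3}$$

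*Proof.* The right side of (2.2) is the maximum of $\langle\pm u_i,p\rangle$ over the points belonging to $\varphi_i^\pm$. These points satisfy $\pm p_i\ge3\omega_i/8$, while all other points satisfy $\pm p_i\le\omega_i/8$. Under the stated bound on $x$, we have $|\langle x_i,p\rangle|<\omega_i/8$ for every $p\in E$. So the other points do not attain the maximum. □

We will parametrize the solutions of (2.1) using a small parameter $\sigma>0$.

**Lemma 2.3.** *Let each $x_{ij}$ be a polynomial in $(\sigma,z,\alpha)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$ that vanishes at $\sigma=0$. Suppose that, for $\sigma>0$, the array $x$ determines $z$ and (2.1) is equivalent to*

$$\alpha=A(z)+\sigma Q(\sigma,z,\alpha) \tag{2.4}$$

*with polynomial maps $A,Q$. Let $Z\subset\mathbb R^D$ be an open ball. For small $\sigma$, equation (2.4) has a solution $\alpha_\sigma(z)$ that is bounded and Lipschitz on $Z$, uniformly in $\sigma$. The resulting map $z\mapsto O$ is a homeomorphism of $Z$ onto an open subset of $\mathcal O_d$.*

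*Proof.* Fix a closed ball containing the closure of $A(Z)$ in its interior. For small $\sigma$, the right side of (2.4) maps this ball to itself. It is $\frac12$-Lipschitz in $\alpha$ and uniformly Lipschitz in $z$. The contraction principle gives $\alpha_\sigma$. The map $z\mapsto O$ is continuous and injective, so invariance of domain gives the last claim. □

In Section 3, $O(\sigma^r)$ in an identity denotes $\sigma^r$ times a polynomial in $(\sigma,z,\alpha)$. After substitution of $\alpha_\sigma$, its supremum and its Lipschitz constant on $Z$ are at most $C\sigma^r$. Here $C$ may depend on everything except $\sigma$, which is always chosen last. To remove the logarithms in (2.3), we use

$$\operatorname{Lip}\big(\log(1+y)-y\big)\le2\sup|y|\cdot\operatorname{Lip}(y)\qquad\text{if }\sup|y|\le\tfrac12. \tag{2.5}$$

## 3. Point sets with many local minimizers

A point $z^*$ is a *sharp* local minimizer of $G$ if $G(z)\ge G(z^*)+c\|z-z^*\|$ near $z^*$, for some $c>0$. It remains a strict local minimizer after adding any function with Lipschitz constant less than $c$.

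**3.1. A construction in the tangent space.**

**Lemma 3.1.** *Let $\nu\ge0$ and $N\ge1$ be integers. Divide the coordinates of $\mathbb R^\nu$ into $m=\lceil\nu/2\rceil$ positions $a$ and $\nu-m$ heights $\tau$. There is a maximum $\psi$ of at most $(\nu+1)(N+1)$ affine functions such that $\psi(a,\tau)-\|a\|^2$ has at least $N^m$ sharp local minimizers.*

*Proof.* Define

$$q(t)=\max_{s\in\{0,\dots,N\}}(2st-s^2)=t^2-\operatorname{dist}(t,\{0,\dots,N\})^2.$$

Put $r=\nu-m+1\in\{m,m+1\}$ and $\tau_r=-\tau_1-\dots-\tau_{r-1}$. Set $y_p=\tau_p+q(a_p)$ for $p\le m$, and $y_r=\tau_r$ if $r>m$. For $\psi=r\max_py_p$ we obtain

$$\psi-\|a\|^2=\Big(r\max_py_p-\sum_py_p\Big)-\sum_{p\le m}\operatorname{dist}(a_p,\{0,\dots,N\})^2.$$

The first term is at least $\max y_p-\min y_p$, and it vanishes when all $y_p$ coincide. The function $-\operatorname{dist}(\cdot,\{0,\dots,N\})^2$ has sharp local minimizers at $\frac12,\frac32,\dots,N-\frac12$. Finally,

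$$(a,\tau)\mapsto(a,\ y_1-y_r,\dots,y_{r-1}-y_r)$$

is a bi-Lipschitz bijection. Each choice of these half-integer positions therefore gives a sharp local minimizer. □

**Theorem 3.2.** *For every fixed $d\ge2$ we have $m_d(n)=\Omega(n^{\kappa_d})$. In particular, $m_2(n)=\Theta(n)$ and $m_3(n)=\Theta(n^3)$.*

*Proof.* Orient the complete graph on $\{1,\dots,d\}$, and assign $x_{ij}$ to row $i$ for each arc $i\to j$. Divide the $\nu_i$ entries assigned to row $i$ into two groups, of sizes $\nu_i^+$ and $\nu_i^-$. Apply Lemma 3.1 to each group, obtaining $\psi_i^\pm$. Write an assigned entry as $\sigma^2a_p$ if it is a position, and as $\sigma^3\tau_p$ if it is a height. Together these variables form $z=(a,\tau)\in\mathbb R^D$.

Put $\varphi_i^\pm=\sigma^4\psi_i^\pm$. As functions of $x_i$, all pieces have coefficients tending to zero with $\sigma$. So Lemma 2.2 applies with $\omega_i=1$, and it gives a set $E$ of at most $(D+2d)(N+1)$ points.

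For each arc, put $x_{ji}=-x_{ij}+\sigma^4\alpha_{ij}$. After division by $\sigma^4$, system (2.1) has the form (2.4). Moreover,

$$\tfrac12\sum_i\|x_i\|^2=\sigma^4\|a\|^2+O(\sigma^5).$$

By (2.5), on any fixed ball $Z$ the function $\sigma^{-4}H$ differs from

$$G(z)=\sum_i(\psi_i^++\psi_i^-)-\|a\|^2$$

by a function with Lipschitz constant at most $C\sigma$. Since the groups of variables are disjoint, Lemma 3.1 gives $N^\kappa$ sharp local minimizers of $G$, where

$$\kappa=\sum_i\big(\lceil\nu_i^+/2\rceil+\lceil\nu_i^-/2\rceil\big).$$

Choose $Z$ to contain them, and then choose $\sigma$ small. By Lemma 2.3 they give distinct strict local minimizers of $f_E$.

It remains to choose the groups and the orientation. If $\nu_i\ge1$, take $\nu_i^+=1$, so that row $i$ contributes $1+\lfloor\nu_i/2\rfloor$. For $d=2,3,4,5$, take orientations with outdegrees

$$(1,0),\qquad(1,1,1),\qquad(2,2,1,1),\qquad(2,2,2,2,2).$$

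These give $\kappa=D=\kappa_d$.

For $d>5$, add vertices one at a time. Direct all new edges away from the new vertex, except the edge to an old vertex of odd outdegree, if there is one. By induction, all outdegrees are positive and at most one is odd. Hence $\kappa=d+\lfloor D/2\rfloor=\kappa_d$.

Taking $N$ proportional to $n$ proves the lower bound. Theorem 2.1 gives the matching upper bounds for $d\le3$. □

**Remark 3.3.** For $d\ge3$ and small $\sigma$, none of these local minimizers is global. As $\sigma\to0$, the set $E$ tends to $\{\pm e_i/2\}$, and their values tend to $1$. The orthogonal matrix of the discrete cosine transform has entries of modulus at most $\sqrt{2/d}$. Its value therefore tends to a number no larger than $(2/d)^{d/2}$.

For $d\ge5$, no model of the same kind on a linear space can do better.

**Proposition 3.4.** *Let $G=\psi_1+\dots+\psi_{2d}+\gamma$ on $\mathbb R^D$, where each $\psi_r$ is a maximum of at most $n$ affine functions and $\gamma$ is concave. Then $G$ has $O(n^{\lfloor d(d+3)/4\rfloor})$ strict local minimizers.*

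*Proof.* Each of them lifts to a strict local minimizer of the concave function $\sum_rt_r+\gamma(z)$ on the polyhedron

$$\{(z,t)\in\mathbb R^{D+2d}:\ t_r\ge\psi_r(z)\text{ for all }r\}.$$

Such a point is a vertex, so the upper bound theorem applies. □

**3.2. A construction using the nonlinearity of the group.** In Lemma 3.1 a factor $N$ usually costs two variables, a position and a height. The quadratic terms of (2.1) can supply the height. If $x_{ik}\approx x_{jk}$ and the other terms are negligible, then $x_{ij}\approx-x_{ik}^2$, so a linear function of row $i$ computes a square. To keep many such relations from interfering, we use a graph in which each edge lies in exactly one triangle.

**Theorem 3.5.** *Suppose that a graph $\Gamma$ on $\lfloor d/2\rfloor$ vertices has $B$ triangles, and that each of its edges lies in exactly one triangle. Then $m_d(n)=\Omega(n^{(D+B)/2})$.*

*Proof.* Let $U=\{1,\dots,\lfloor d/2\rfloor\}$ be the vertex set of $\Gamma$. Write each triangle as $T=(i,j,k)$ with $i<j<k$, and call $\{i,j\}$ its *base*. Let $\mathcal T_i$ be the set of triangles with first vertex $i$.

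*Step 1: the point set.* For every pair $1\le l<m\le d$ that is not an edge of $\Gamma$, assign $x_{lm}$ to row $l$. For every triangle $(i,j,k)$, assign $x_{ji}$ to row $j$ and $x_{kj}-x_{ki}$ to row $k$. If row $l$ receives $\nu_l$ quantities, then $\sum_l\nu_l=D-B$.

In every row, at least half of these quantities are entries $x_{lm}$ with $m\notin U$. For $l\notin U$, all of them are. For $l\in U$, there are $\lceil d/2\rceil$ such entries and at most $|U|-1$ other quantities. Choose $\lceil\nu_l/2\rceil$ of these entries as positions, and write them as $\sigma^7a_p$. Write the remaining assigned quantities as heights $\sigma^{13}\tau_p$. With $\psi_l$ from Lemma 3.1, put

$$\varphi_l^-=\sigma^{14}\psi_l.$$

For $T=(i,j,k)$ and $s\in\{0,\dots,N\}$, define

$$g_{T,s}=x_{ij}+2s\sigma^5x_{ik}+\sigma^{10}\big(\tfrac1{16}-s^2\big),$$

and put

$$\varphi_i^+=\sum_{(i,j,k)\in\mathcal T_i}(\sigma^5x_{ik}-2x_{ij})+4d\max\{0,\ g_{T,s}:\ T\in\mathcal T_i,\ 0\le s\le N\}.$$

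In any piece, the coefficient of a base entry $x_{ij}$, where $j>i$, has modulus at most $4d$. All other coefficients tend to zero with $\sigma$. So Lemma 2.2 applies with $\omega_l=(32d)^l$, and it gives a set $E$ of at most $C_dN$ points.

*Step 2: the charts.* Choose $s_T\in\{0,\dots,N\}$ for every triangle, and put $c_T=s_T+\frac14$. We use the variables $z=(a,\tau,\zeta)\in\mathbb R^D$, with one $\zeta_T$ for each triangle. For $T=(i,j,k)$ set

$$x_{ik}=\sigma^5c_T+\sigma^8\alpha_{ij},\qquad x_{ij}=-\sigma^{10}c_T^2-2s_T\sigma^{13}\alpha_{ij}+\sigma^{14}\zeta_T. \tag{3.1}$$

For each pair $l<m$ that is not a base, set $x_{lm}+x_{ml}=\sigma^{10}\alpha_{lm}$. Together with the positions and heights, these rules determine all entries. They have the following sizes.

- For each triangle, $x_{jk}$, $-x_{ki}$ and $-x_{kj}$ all equal $x_{ik}+O(\sigma^{10})$.
- Apart from these four entries per triangle, all entries with both indices in $U$ are $O(\sigma^{10})$.
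- An entry with an index outside $U$ is $\pm\sigma^7a_p+O(\sigma^{10})$ if it or its transpose is a position, and is $O(\sigma^{10})$ otherwise.

For a pair that is not a base, division of (2.1) by $\sigma^{10}$ gives $\alpha_{lm}=\text{constant}+O(\sigma)$.

Now consider the base of $T=(i,j,k)$. If $l\in U\setminus\{i,j,k\}$, then $il$ and $jl$ are not both edges of $\Gamma$, so $x_{il}x_{jl}=O(\sigma^{15})$. If $l\notin U$, then $x_{il}x_{jl}=O(\sigma^{14})$. Also,

$$x_{ik}x_{jk}=\sigma^{10}c_T^2+2c_T\sigma^{13}\alpha_{ij}+O(\sigma^{15}).$$

Write $x_{ji}=\sigma^{13}\tau_T$. After division by $\sigma^{13}$, equation (2.1) becomes

$$\tfrac12\alpha_{ij}+\tau_T+O(\sigma)=0.$$

Thus the system has the form (2.4).

By (3.1), $g_{T,s_T}=\sigma^{14}\zeta_T$. Hence $x$ determines $z$, and Lemma 2.3 applies on any fixed ball $Z$.

*Step 3: the objective.* For $s\ne s_T$,

$$g_{T,s}=\sigma^{10}\big(\tfrac1{16}-(c_T-s)^2\big)+O(\sigma^{13}),$$

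which is negative on $Z$ for small $\sigma$. The sizes listed above give

$$\tfrac12\sum_l\|x_l\|^2=2\sum_{T=(i,j,k)}x_{ik}^2+\sigma^{14}\|a\|^2+O(\sigma^{15}).$$

Since $4c_T=4s_T+1$, the terms of order $\sigma^{13}$ cancel in

$$\sigma^5x_{ik}-2x_{ij}-2x_{ik}^2=\sigma^{10}c_T-2\sigma^{14}\zeta_T-2\sigma^{16}\alpha_{ij}^2.$$

By (2.5), removing the logarithms in (2.3) produces an error with Lipschitz constant at most $C\sigma^{20}$. Consequently, $\sigma^{-14}H$ differs from

$$G(z)=\sum_l\psi_l-\|a\|^2+\sum_i\Big(4d\max\{0,\ \zeta_T:T\in\mathcal T_i\}-2\sum_{T\in\mathcal T_i}\zeta_T\Big)$$

by a function with Lipschitz constant at most $C\sigma$.

The last sum vanishes at $\zeta=0$. It is at least $2\sum_T|\zeta_T|$, because $|\mathcal T_i|\le d$. By Lemma 3.1, $G$ therefore has at least $N^{(D-B)/2}$ sharp local minimizers. Choose $Z$ to contain them, and take $\sigma$ small enough for all $(N+1)^B$ choices of $(s_T)$.

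The set $E$ does not depend on $(s_T)$, and by (3.1) different choices give disjoint charts. So $f_E$ has at least $N^BN^{(D-B)/2}$ strict local minimizers. □

**Corollary 3.6.** *There is an absolute constant $C$ such that, for every sufficiently large fixed $d$,*

$$m_d(n)=\Omega\big(n^{\,d^2/4+d^2e^{-C\sqrt{\log d}}}\big).$$

*In particular, for large $d$ the bound of Proposition 3.4 fails for $f_E$.*

*Proof.* Using Behrend's progression-free sets, Ruzsa and Szemerédi [16] constructed graphs on $v$ vertices with $v^2e^{-O(\sqrt{\log v})}$ edges, each lying in exactly one triangle. Apply Theorem 3.5 with $v=\lfloor d/2\rfloor$. □

## 4. The cost of global minimization

Let BOX be the following problem: given a finite set $E\subset\mathbb Q^d$ and $V\in\mathbb Q$, decide whether $\min f_E\le V$. We encode an arithmetic problem in the local model. Since the minimum is now global, we first need points that exclude orientations far from the coordinate axes.

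**Lemma 4.1.** *In time polynomial in $d$ one can compute a set $\mathcal C=-\mathcal C\subset\{-1,1\}^d$ such that*

$$h_{\mathcal C}(u)\ge\big(3-2\|u\|_\infty^2\big)^{1/2}\qquad\text{whenever }\|u\|=1.$$

*Proof.* By [1], one can construct in polynomial time a sample space for a vector $p$ of $d$ unbiased, four-wise independent signs. Let $\mathcal C$ consist of its values and their negatives. For $Y=\langle u,p\rangle$ we have $\mathbb EY^2=1$, and hence

$$\max Y^2\ge\mathbb EY^4=3-2\sum_ju_j^4\ge3-2\|u\|_\infty^2.\qquad\square$$

**Proposition 4.2.** *Let $d\ge4$ and $k=\lfloor(d-2)^2/4\rfloor$. Let $R\ge2$ be an integer, let $S_1,\dots,S_k$ be nonempty sets of integers in $[-R,R]$, and let $t$ be an integer in the same interval. In polynomial time one can construct an instance $(E,V)$ of BOX in $\mathbb R^d$ such that*

$$\min f_E\le V\quad\Longleftrightarrow\quad t\in S_1+\dots+S_k.$$

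*It has $\sum_p|S_p|+d^{O(1)}$ points, and its numbers have $O(\log(dR))$ bits.*

*Proof.* In this proof, $O^*(y)$ denotes a quantity of modulus at most $(dR)^Cy$, with $C$ absolute. We take $\sigma=(dR)^{-C_0}$ for an absolute integer $C_0$ that is large compared with all these constants.

*Step 1: the instance.* For each $p$, let $s^-=\min S_p$ and $s^+=\max S_p$. Let $q_p(a)$ be the maximum of the two functions

$$(s^+)^2+(2R+2)(a-s^+),\qquad(s^-)^2-(2R+2)(a-s^-)$$

and the functions $(s+s')a-ss'$, where $s<s'$ are consecutive elements of $S_p$. Then $q_p\ge0$, and $q_p(s)=s^2$ for $s\in S_p$. Moreover,

$$q_p(a)-a^2\ge\tfrac12\operatorname{dist}(a,S_p)\qquad\text{for }|a|\le R+1. \tag{4.1}$$

Indeed, between $s$ and $s'$ the left side is at least $(a-s)(s'-a)$. To the right of $s^+$ it is at least $(a-s^+)(2R+2-a-s^+)$. The case $a<s^-$ is symmetric.

For $i<d$, write $x_{id}=\sigma^3r_i$. From the entries $x_{ij}$ with $i<j<d$, form $\lfloor(d-1-i)/2\rfloor$ disjoint pairs, written $(\sigma^2a_p,\sigma^3\tau_p)$ with $p\in I_i$. There are $k$ pairs in all, so we may take the sets $I_i$ to partition $\{1,\dots,k\}$. For $i<j$, put $\beta_{ij}=\sigma^2R$ if $x_{ij}$ is one of the entries $\sigma^2a_p$, and $\beta_{ij}=\sigma^3dR^2$ otherwise. For $i<d$ define

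$$\varphi_i^+=\sigma^4\Big(\sum_{p\in I_i}\tau_p+d\max\{0,\ q_p(a_p)-\tau_p:p\in I_i\}\Big),$$

$$\varphi_i^-=\sigma^4\Big|r_i-\sum_{p\in I_i}a_p\Big|+\tfrac1{16}\max\{0,\ |x_{ij}|-\beta_{ij}:j>i\}.$$

For the last row, put

$$\varphi_d^+=0,\qquad\varphi_d^-=\Big|\sigma\sum_{i<d}x_{di}+\sigma^4t\Big|.$$

For $i<d$ we have $\varphi_i^+\ge\sigma^4\sum_{p\in I_i}q_p(a_p)$, with equality if $\tau_p=q_p(a_p)$ for all $p\in I_i$. In particular, all $\varphi_i^\pm$ are nonnegative.

Lemma 2.2 applies with $\omega_i=1$. Let $E$ be the resulting set together with $\frac12(1-\sigma)\mathcal C$, and let $V=1+\sigma^4/8$. This instance has the stated size.

*Step 2: a local estimate.* For a solution of (2.1), put

$$\mu=\max_{i\neq j}|x_{ij}|,\qquad\xi=\max\{0,\ |x_{ij}|-\beta_{ij}:i<j\}.$$

Suppose that $\mu=O^*(\sigma^2)$ and $\xi=O^*(\sigma^4)$. Then $|a_p|\le R+1$, and all other entries above the diagonal are $O^*(\sigma^3)$. By (2.1), $x_{ji}=-x_{ij}+O^*(\sigma^4)$. It follows that all $\varphi_i^\pm$ are $O^*(\sigma^4)$, and that

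$$H=\sum_i(\varphi_i^++\varphi_i^-)-\sigma^4\|a\|^2+O^*(\sigma^5),\qquad \varphi_d^-=\sigma^4\Big|\sum_{i<d}r_i-t\Big|+O^*(\sigma^5). \tag{4.2}$$

*Step 3: a solution gives a small box.* Suppose that $t=\sum_ps_p$ with $s_p\in S_p$. Set $a_p=s_p$, $\tau_p=s_p^2$ and $r_i=\sum_{p\in I_i}s_p$. Set any remaining entry above the diagonal to zero. Then $\xi=0$.

On the entries below the diagonal, the map

$$x_{ji}\mapsto-x_{ij}-\sum_{l\ne i,j}x_{il}x_{jl}$$

preserves the cube $|x_{ji}|\le2\sigma^2R$. Brouwer's theorem therefore gives a solution of (2.1) with $\mu\le2\sigma^2R$.

For $p\in\frac12(1-\sigma)\mathcal C$,

$$|\langle e_i+x_i,p\rangle|\le\tfrac12(1-\sigma)(1+d\mu)\le\tfrac12.$$

Since $\varphi_i^\pm\ge0$, these additional points leave equality in (2.2) intact. Thus $f_E=e^H$ at this solution. By (4.2), $H=O^*(\sigma^5)$, and so $f_E\le V$.

*Step 4: a small box gives a solution.* Suppose that $f_E(O)\le V$. By Lemma 4.1,

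$$(1-\sigma)^d\prod_i\big(3-2\|u_i\|_\infty^2\big)^{1/2}\le V.$$

Every factor in the product is at least $1$. Hence $1-\|u_i\|_\infty^2=O^*(\sigma)$ for all $i$. The dominant entries of different rows lie in different columns. After permuting the rows and changing their signs, which preserves $f_E$, we may assume that $O$ has positive diagonal and $\mu=O^*(\sigma^{1/2})$. By (2.2),

$$H\le\log V\le\sigma^4/8.$$

Equation (2.1) gives $\mu\le\sigma^2R+\xi+d\mu^2$, and hence $\mu\le2(\sigma^2R+\xi)$. All $\varphi_i^\pm$ are nonnegative, and one is at least $\xi/16$. Therefore

$$\sigma^4/8\ge H\ge\xi/32-4d^2(\sigma^4R^2+\xi^2).$$

As $\xi\le\mu=O^*(\sigma^{1/2})$, we have $4d^2\xi^2\le\xi/64$. It follows that $\xi=O^*(\sigma^4)$ and $\mu=O^*(\sigma^2)$, so Step 2 applies.

Let $s_p$ be an element of $S_p$ nearest to $a_p$. By (4.1), (4.2) and the triangle inequality,

$$\tfrac18+O^*(\sigma)\ \ge\ \tfrac12\sum_p|a_p-s_p|+\Big|\sum_pa_p-t\Big|\ \ge\ \tfrac12\Big|\sum_ps_p-t\Big|.$$

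The integer $\sum_ps_p-t$ thus has modulus less than $1$, so it is zero. □

ETH states that, for some $\gamma_0>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\gamma_0v})$. By the sparsification lemma [10] and the standard reduction to Subset Sum, it implies the following: for some $\gamma>0$, Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\gamma m})$.

**Theorem 4.3.** *Let $\ell$ denote the input length.*

*(a) BOX can be solved in time $\ell^{O(d^2)}$.*

*(b) BOX is NP-hard when $d$ is part of the input.*

*(c) Under ETH there is $c>0$ such that, for every sufficiently large fixed $d$, BOX in $\mathbb R^d$ cannot be solved in time $O(\ell^{cd^2})$.*

*Proof.* (a) Introduce $d^2$ variables for $O$ and $2d$ variables for the positions of the faces. Then BOX asks whether a system of $O(dn+d^2)$ polynomial equations and inequalities, of degree at most $d$, has a real solution. By [15], a system of $s$ constraints of degree at most $\delta$ in $q$ variables can be decided in time $(s\delta)^{O(q)}$ times a polynomial in the bit length.

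(b) Given a Subset Sum instance with items $b_1,\dots,b_m$ and target $t$, choose $d=O(\sqrt m)$ with $k\ge m$. Apply Proposition 4.2 with $S_p=\{0,b_p\}$ for $p\le m$, and $S_p=\{0\}$ otherwise.

(c) Fix $d$ so large that $k>2/\gamma$. Divide the $m$ items into $k$ groups of size at most $\lceil m/k\rceil$, and let $S_p$ be the set of subset sums of the $p$-th group. The construction in Proposition 4.2 requires only sorting these sets and writing down the pieces. It produces an equivalent instance in time, and of length, $m^{O(1)}2^{m/k}$.

An algorithm with running time $O(\ell^{\gamma k/2})$ would therefore solve Subset Sum in time $2^{\gamma m/2}$ times a polynomial in $m$. This contradicts ETH. Since $k\ge d^2/8$ for large $d$, we may take $c=\gamma/16$. □
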